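# A Sharp Lower Bound on Chaos in Batch-Clipped Zeroth-Order Descent on Quadratics of High Effective Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch clipping keeps zeroth-order (ZO) descent bounded beyond the edge of stability, but nearby trajectories have been observed to separate. We determine how far a different clipping rule can reduce this separation on positive definite quadratics. We consider memoryless, odd, bounded, Lipschitz rules on $q$ Gaussian probes that drive the gradient norm toward a single nonzero value. These include the hard clip and the usual smooth clips whenever $\eta\operatorname{Tr}(H)/q>2$. Every such rule is chaotic once the effective rank exceeds a constant depending on the rule and the normalized step size. In dimension $d$, from almost every initial point, the top Lyapunov exponent almost surely exceeds
$$\frac{q}{2d}\cdot\frac{s^2}{q+2-2s},$$
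where $s$ measures the restoring force at the balance. The bound needs no further condition on the spectrum and no covariance closure. It is optimal for every $q$ and every $0<s<(q+2)/2$: explicit clipping rules approach it on isotropic quadratics. Under the same hypotheses, two generic runs that share all their probes have nearly orthogonal gradients at most times, however close their initial points are.

## 1 Introduction

Gradient descent on neural networks tends to train near its linear stability threshold (Cohen et al., 2021). For ZO descent with one Gaussian probe, the corresponding mean-square threshold is $\eta\operatorname{Tr}(H)\approx2$ at high effective rank (Song et al., 2026). Anonymous (2026) find that batch clipping lets ZO training stay bounded well past this threshold. They explain this by a nonzero covariance balance, and give conditions under which it locally attracts a self-averaged covariance recursion.

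An attracting covariance does not make individual trajectories attract one another. In the same paper's simulations, perturbations grow while the iterates stay bounded, because the balance lies on the unstable side of the linearized boundary. For first-order clipping, the balance and the boundary nearly coincide. Their Appendix C.5 leaves open why the two cases differ and whether a smooth clip would remove the ZO separation. Their conclusion notes that the guarantees are not pathwise.

Can a better clipping rule give a balance whose trajectories are stable? If it cannot, what is the least instability compatible with a given restoring force? We answer both questions for a broad class of rules, working with the exact stochastic iteration on a quadratic.

**Contributions.** All results fix the number $q$ of probes and a rule satisfying Assumption 2.1. They hold at sufficiently large effective rank, for almost every initialization.

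- **Smoothing does not remove the instability.** We prove an explicit positive lower bound on the almost-sure Lyapunov exponent. It depends on the rule and the dimension, but not on the shape of the spectrum (Theorem 3.2).
- **A shared seed does not synchronize runs.** Two runs with the same probes reach nearly the same gradient norm, but their gradients are nearly orthogonal in time average (Theorem 3.4).
- **The trade-off with the restoring force is sharp.** The exponent exceeds $qs^2/(2d(q+2-2s))$, and explicit rules approach this value (Theorems 4.1 and 4.3).

**Related work.** Anonymous (2026) derive a mean-square boundary for the hard clip with the gradient held fixed, and give numerical evidence of growth along trajectories. We prove almost-sure growth along the moving trajectory for a class of rules. Song et al. (2026) treat unclipped ZO dynamics. Marshall et al. (2024) derive loss dynamics for clipped streaming SGD, and Gollapudi et al. (2026) study the solutions selected by per-sample ZO clipping. Our coefficients $G$ and $\chi$ correspond to the variance map and the chaos coefficient of random neural networks (Sompolinsky et al., 1988; Molgedey et al., 1992; Poole et al., 2016). There, an odd nonlinearity without bias is known to be chaotic at a nonzero variance fixed point. Our main technical step turns that isotropic mean-field criterion into an infinite-time lower bound for arbitrary spectra. Appendix A credits the other tools we use.

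## 2 Preliminaries

Let $L(x)=\frac12x^\top Hx$ on $\mathbb R^d$, where $H\succ0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Write $\tau=\operatorname{Tr}(H)$, and let $r=\tau/\lambda_1$ be the effective rank. At each step, draw an independent matrix $U_t\in\mathbb R^{d\times q}$ with independent standard normal entries. Centered differences along its columns return exactly $z_t=U_t^\top Hx_t$. A clipping function $\varphi:\mathbb R^q\to\mathbb R^q$ gives the update
$$x_{t+1}=x_t-\frac\eta q\,U_t\varphi(z_t)=x_t-\frac1\tau\,U_t\psi(z_t),\qquad \psi:=\theta\varphi,\quad \theta:=\frac{\eta\tau}{q}.\tag{1}$$
We call $\psi$ the *rule*. It includes the normalized step size $\theta$. Batch-clipped ZO descent is the case $q=1$, $\varphi=\mathrm{clip}_C$. Without clipping, the one-probe mean-square threshold for $\theta$ lies in $[2/(1+2/r),\,2]$ (Song et al., 2026, Theorem 1).

Unmarked matrix norms and inner products are Frobenius. We write $\sigma_t=\|Hx_t\|$, $\mathbb E_t$ for expectation given $U_0,\dots,U_{t-1}$, and $\operatorname{avg}_T$ for $T^{-1}\sum_{t<T}$.

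### 2.1 Balanced rules

At high effective rank, $U^\top HU\approx\tau I_q$. One step therefore changes the measured derivatives from $z$ to approximately
$$f(z):=z-\psi(z).$$
For $\zeta\sim\mathcal N(0,I_q)$ and $\sigma>0$, define
$$G(\sigma)=\frac{\mathbb E\|f(\sigma\zeta)\|^2}{q\sigma^2},\qquad \chi(\sigma)=\frac{\mathbb E\|Df(\sigma\zeta)\|^2}{q}.\tag{2}$$
For Lipschitz $f$, both functions are smooth, as one sees by differentiating the Gaussian density. To leading order, the expected change in the loss is $q\sigma^2(G(\sigma)-1)/(2\tau)$.

**Assumption 2.1 (Balanced rule).** *The map $\psi$ is odd, bounded and Lipschitz. There is $\sigma_\star>0$ such that $G>1$ on $(0,\sigma_\star)$ and $G<1$ on $(\sigma_\star,\infty)$. Moreover,*
$$\liminf_{\sigma\to0}G(\sigma)>1,\qquad \limsup_{\sigma\to\infty}\sigma\,(G(\sigma)-1)<0.$$

This is a condition on the rule alone, and the usual clips satisfy it.

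**Lemma 2.2 (Radial clips are balanced).** *Let $\varphi(z)=h(\|z\|)z$ be Lipschitz. Suppose that $h$ is continuous and nonincreasing, $h(0)=1$, and $\rho h(\rho)\to C\in(0,\infty)$ as $\rho\to\infty$. Then $\theta\varphi$ is balanced for every $\theta>2$.*

Examples are $\mathrm{clip}_C(z)$, $C\tanh(z/C)$, $z/(1+|z|/C)$, and norm clipping of the $q$ derivatives. For a balanced rule, set
$$\chi_\star:=\chi(\sigma_\star),\qquad s:=-\tfrac12\sigma_\star G'(\sigma_\star)\ge0.$$
We call $s$ the *restoring force*. When $H=I_d$, the leading-order recursion $\sigma^2\mapsto\sigma^2+\frac qd\sigma^2(G(\sigma)-1)$ has multiplier $1-qs/d$ at its nonzero fixed point.

### 2.2 Perturbation growth along the trajectory

With the probes held fixed, the derivative of $x_T$ with respect to $x_0$ is $J_T$, where
$$J_{t+1}=\bigl(I-\tau^{-1}U_t\,D\psi(z_t)\,U_t^\top H\bigr)J_t,\qquad J_0=I.\tag{3}$$
Whenever $x_t\neq0$, the vector $z_t$ has a conditional density, so $D\psi(z_t)$ exists almost surely. The lower and upper top Lyapunov exponents are
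$$\underline\Lambda=\liminf_{T\to\infty}\tfrac1T\log\|J_T\|_{\rm op},\qquad \overline\Lambda=\limsup_{T\to\infty}\tfrac1T\log\|J_T\|_{\rm op}.$$
By *chaos* we mean $\underline\Lambda>0$ almost surely. This is stronger than mean-square growth, which can be driven by rare probe sequences.

## 3 A balance beyond the edge forces chaos

Three difficulties stand in the way of a lower bound. The factors in (3) depend on the trajectory, which is correlated with the perturbation. A perturbation can move into directions of very small curvature. Finally, a smooth clip makes some factors nearly singular, so their determinants do not settle the question. We handle all three with one potential, which measures the volume of a frame separately at each curvature scale.

### 3.1 A potential for arbitrary spectra

By rotational invariance, take $H$ diagonal. Fix $0<\varepsilon\le1/100$ and an integer $N$. For $j\ge1$, put
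$$\ell_j=\lambda_1(1+\varepsilon)^{-j},\qquad \mathcal I_j=\{i:\ell_j<\lambda_i\le(1+\varepsilon)\ell_j\},\qquad n_j=|\mathcal I_j|.$$
We retain the blocks in $\mathcal K=\{j:n_j\ge Nj\}$. A block subscript on a matrix or vector selects the rows in $\mathcal I_j$, and $H_j$ is the corresponding diagonal block. Call $V\in\mathbb R^{d\times k}$ *admissible* if $V_j$ has rank $k$ for every $j\in\mathcal K$, and define
$$\Psi(V)=\sum_{j\in\mathcal K}n_j\log\det(V_j^\top V_j).$$

**Lemma 3.1 (One-step growth of the potential).** *Fix $k,q,\varepsilon$ and $M\ge1$. Let $N$ be sufficiently large in terms of these four numbers, and let $r\ge N(1+1/\varepsilon)^2/\varepsilon$. Let $V$ be admissible with $V^\top H^2V=I_k$. Let $e$ be zero or a unit vector orthogonal to the columns of $HV$. For a standard Gaussian $U\in\mathbb R^{d\times q}$, set $Z=U^\top HV$ and $\xi=U^\top e$. Let $\Gamma\in\mathbb R^{q\times k}$ be any measurable function of $(Z,\xi)$.*

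*Then $V^+=V-U\Gamma/\tau$ is almost surely admissible. There is a random variable $X\le\Psi(V^+)-\Psi(V)$, with $\mathbb EX^2$ bounded uniformly in $(V,e,\Gamma)$, such that*
$$\mathbb EX\ge(1-9\varepsilon)\,\mathbb E\min\{\|Z-\Gamma\|^2,M\}-(1+60\varepsilon)kq-\frac{2q\|e\|^2}{\varepsilon}.\tag{4}$$

The matrix $Z$ is standard Gaussian, so the spectrum does not appear in (4). For a tangent frame, the gradient contributes only one extra direction $e$. Its cost is independent of $k$, while the gain is proportional to $k$.

### 3.2 Infinitesimal perturbations

**Theorem 3.2 (Spectrum-free lower bound).** *Let $\psi$ be balanced. Then $\chi_\star>1$. For every $\delta\in(0,1)$ there is $r_0=r_0(\psi,\delta)$ such that, for every $H\succ0$ with $r\ge r_0$ and Lebesgue-almost every $x_0$,*
$$\underline\Lambda\ge(1-\delta)\,\frac{q(\chi_\star-1)}{2d}\qquad\text{almost surely.}\tag{5}$$

The constant $r_0$ does not depend on $d$ or on the condition number. By Lemma 2.2, replacing the hard clip with any of the listed smooth clips leaves the dynamics chaotic at high effective rank.

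For the one-probe hard clip, write $p(\kappa)=\Pr(|\zeta|<\kappa)$ and $\gamma(\kappa)=\mathbb E\min\{\zeta^2,\kappa^2\}/p(\kappa)$. The equation $G(\sigma_\star)=1$ becomes $\theta\gamma(\kappa_\star)=2$ with $\kappa_\star=C/\sigma_\star$. This is the high-rank balance of Anonymous (2026). Since $f'$ takes only the values $1-\theta$ and $1$, inequality (5) reads
$$\underline\Lambda\ge(1-\delta)\,\frac{\theta(\theta-2)\,p(\kappa_\star)}{2d}.$$

The proof needs to know where the amplitude spends its time. Lemma 3.1 with $k=1$ supplies this, so self-averaging need not be assumed.

**Lemma 3.3 (Amplitude concentration).** *Let $\psi$ be balanced and $\omega,\delta>0$. If $r\ge r_0(\psi,\omega,\delta)$, then for almost every $x_0$, almost surely $x_t\ne0$ for all $t$ and*
$$\limsup_{T\to\infty}\operatorname{avg}_T\,(1+\sigma_t)\mathbf 1\{|\sigma_t-\sigma_\star|>\omega\}\le\delta.$$

### 3.3 Finite perturbations

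A positive exponent leaves open the possibility that separation stops at a small distance. Applying Lemma 3.1 with $k=2$ rules this out.

**Theorem 3.4 (Runs with a common seed decorrelate).** *Let $\psi$ be balanced, $\delta>0$ and $r\ge r_0(\psi,\delta)$. Run (1) from $x_0$ and $x_0'$ with the same probes, and let $c_t$ be the cosine of the angle between $Hx_t$ and $Hx_t'$. For Lebesgue-almost every pair $(x_0,x_0')$,*
$$\limsup_{T\to\infty}\operatorname{avg}_T\,c_t^2\le\delta\qquad\text{almost surely.}$$

Here $r_0$ does not depend on $\|x_0-x_0'\|$. Thus attraction of the covariance cannot be strengthened to attraction of trajectories, even after identifying $x$ with $-x$.

## 4 The sharp trade-off between restoring force and chaos

### 4.1 A lower bound for all balanced rules

A rule with a large restoring force must concentrate $\|f\|^2$ near the origin. An uncertainty principle then forces $Df$ to be large.

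**Theorem 4.1 (Restoring force bounds the exponent).** *Every balanced rule satisfies $s<(q+2)/2$ and*
$$\chi_\star-1>\frac{s^2}{q+2-2s}.\tag{6}$$
*Consequently, for every $H\succ0$ with $r\ge r_0(\psi)$ and almost every $x_0$,*
$$\underline\Lambda>\frac q{2d}\cdot\frac{s^2}{q+2-2s}\qquad\text{almost surely.}\tag{7}$$

### 4.2 Extremal spectra and rules

Inequality (7) combines a bound over spectra with a bound over rules. Each is sharp.

**Proposition 4.2 (The isotropic spectrum is extremal).** *Let $\psi$ be balanced, $\delta>0$, and $H=I_d$ with $d\ge d_0(\psi,\delta)$. For almost every $x_0$, almost surely $\overline\Lambda\le(1+\delta)q(\chi_\star-1)/(2d)$.*

Given $s_0\in(0,(q+2)/2)$, define
$$\beta=\frac{s_0}{2(q+2-2s_0)},\qquad a=(1+4\beta)^{(q+2)/4},\qquad \psi_R(z)=\Bigl(\min\Bigl\{1,\frac R{\|z\|}\Bigr\}+ae^{-\beta\|z\|^2}\Bigr)z.\tag{8}$$
Each $\psi_R$ is a radial clip of the kind in Lemma 2.2, with $\theta=1+a>2$.

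**Theorem 4.3 (Optimality).** *Fix $q\ge1$, $s_0\in(0,(q+2)/2)$ and $\delta>0$. For every sufficiently large $R$, the restoring force of $\psi_R$ is within $\delta$ of $s_0$, and the following holds. On $H=I_d$ with $d$ sufficiently large, for almost every $x_0$,*
$$\overline\Lambda\le(1+\delta)\,\frac q{2d}\cdot\frac{s_0^2}{q+2-2s_0}\qquad\text{almost surely.}$$

On an isotropic quadratic, compare the growth rate $2\Lambda$ of a squared perturbation with the relaxation rate $qs/d$ of the amplitude. The smallest achievable ratio is asymptotically $s/(q+2-2s)$. At fixed restoring force, this has order $1/q$. It suggests why the separation is pronounced with one probe and negligible with full gradients. Our theorems fix $q$ before taking $r$ large, so they make no claim about the first-order iteration itself.

## 5 Conclusion

On quadratics of high effective rank, every balanced rule controls the amplitude of ZO descent at the cost of chaotic trajectories. For a given restoring force, the least possible Lyapunov exponent is given by (7). It is approached by the rules (8) on isotropic spectra.

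The required effective rank depends on the rule, and we have not made it explicit. The results do not cover rules with memory, rules with several balance amplitudes, per-sample clipping with general sample Hessians, or changing curvature.

## A Extended related work

In the coordinates $H^{1/2}x$, the one-probe update is an adaptive filter with an error nonlinearity. The energy identity in Appendix B.4 is standard in that setting (Al-Naffouri & Sayed, 2003).

Studying Lyapunov exponents through volumes of frames is classical, and Newman (1986) used it to solve independent isotropic products. Bedrossian et al. (2022) bound the top exponent of stochastic differential equations through a Fisher information on tangent directions. Our logarithmic potential is similar in spirit, but requires no stationary density.

Inequality (6) is Heisenberg's uncertainty inequality for odd functions, written in Gaussian variables. See de Bruijn (1967) for the one-dimensional case and Folland & Sitaram (1997) for a survey. We include a proof for completeness. The new content is that this inequality gives the optimal lower bound for the dynamics.

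## B Proofs

Constants $K,c>0$ may change from line to line. Unless stated otherwise, they depend only on $q$ and $\psi$. We use the martingale strong law: martingale differences $D_t$ with $\sum_t\mathbb ED_t^2/t^2<\infty$ satisfy $\operatorname{avg}_TD_t\to0$ almost surely.

### B.1 Radial clips: Lemma 2.2

The rule is odd, bounded and Lipschitz. The function $h$ is positive and tends to zero, so we can choose $\rho_0$ with $\theta h(\rho_0)=2$. Put $w(\rho)=\rho^2\theta h(\rho)(\theta h(\rho)-2)$. Then $w\ge0$ below $\rho_0$, $w\le0$ above $\rho_0$, and $w$ is continuous and not identically zero. Since $q\sigma^2(G(\sigma)-1)=\mathbb Ew(\sigma\|\zeta\|)$, the sign of $G(\sigma)-1$ is that of
$$\int_{\mathbb R^q}w(\|z\|)\exp\Bigl(\frac{\rho_0^2-\|z\|^2}{2\sigma^2}\Bigr)dz.$$
This integral is strictly decreasing in $\sigma$. By dominated convergence, $G(\sigma)\to(\theta-1)^2>1$ as $\sigma\to0$, and $q\sigma(G(\sigma)-1)\to-2\theta C\,\mathbb E\|\zeta\|<0$ as $\sigma\to\infty$. ∎

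### B.2 The uncertainty inequality (6)

Replacing $f$ by $f(\sigma_\star\,\cdot)/\sigma_\star$, assume $\sigma_\star=1$. Then $\mathbb E\|f(\zeta)\|^2=q$. Let $m=\mathbb E[\|\zeta\|^2\|f(\zeta)\|^2]/q>0$. Differentiating the Gaussian density gives $G'(1)=m-q-2$. Thus $m=q+2-2s$, and in particular $s<(q+2)/2$.

Set $\beta=s/(2m)$ and $g(z)=e^{\beta\|z\|^2}f(z)$. Write $[F]=\mathbb E[e^{-2\beta\|\zeta\|^2}F(\zeta)]$. This is a constant multiple of expectation under $\mathcal N(0,(1+4\beta)^{-1}I_q)$. We have $[\|g\|^2]=q$ and $[\|z\|^2\|g\|^2]=qm$. Since $Df=e^{-\beta\|z\|^2}(Dg-2\beta gz^\top)$,
$$q\chi_\star=[\|Dg\|^2]-2\beta\,[z\cdot\nabla\|g\|^2]+4\beta^2qm.$$
All terms are finite because $f$ is Lipschitz. Gaussian integration by parts gives
$$[z\cdot\nabla\|g\|^2]=q\bigl((1+4\beta)m-q\bigr).$$
The function $g$ is odd and so has mean zero. The Gaussian Poincaré inequality therefore gives $[\|Dg\|^2]\ge(1+4\beta)q$, with equality exactly when $g$ is linear. Hence
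$$\chi_\star\ge1+2\beta(q+2-m)-4\beta^2m=1+\frac{s^2}{m}.\tag{9}$$

For a balanced rule, $g$ cannot be linear. If $\beta>0$, linearity would make $f=z-\psi$ bounded, which is impossible because $\psi$ is bounded. If $\beta=0$, it would make $\psi$ linear and bounded, hence zero, so that $G\equiv1$. Thus (9) is strict. This proves (6), and also $\chi_\star>1$. ∎

### B.3 The potential: Lemma 3.1

In this proof, $K$ and $c$ depend only on $k,q,\varepsilon$.

**Step 1: retained trace.** The discarded blocks have total trace at most
$$N\lambda_1\sum_{j\ge1}j(1+\varepsilon)^{1-j}=N\lambda_1(1+1/\varepsilon)^2\le\varepsilon\tau.$$
For $S\subseteq\mathcal K$, put $\pi_S=\sum_{j\in S}n_j\ell_j/\tau$. Then $1-2\varepsilon\le\pi_{\mathcal K}\le1$.

**Step 2: one block.** Fix $j\in\mathcal K$. Write $V_j=O_jR_j$, where $O_j$ has orthonormal columns and $R_j$ is invertible. Set
$$A_j=O_j^\top U_j,\qquad B_j=\Gamma R_j^{-1}/\tau,\qquad y_j=\sqrt{n_j}\,\|B_j\|.$$
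Then $V_j^+=(O_j-U_jB_j)R_j$. The log determinant of this block changes by $\log\det(I+\Delta_j)$, where
$$\Delta_j=-A_jB_j-(A_jB_j)^\top+B_j^\top U_j^\top U_jB_j.$$
Let $\Pi_j$ be the orthogonal projector onto the column space of $U_j$. Projecting $O_j-U_jB_j$ onto the orthogonal complement of that space gives
$$I+\Delta_j\succeq I-O_j^\top\Pi_jO_j.\tag{10}$$

Call the block *good* if $\|U_j^\top U_j/n_j-I_q\|_{\rm op}\le\varepsilon$ and $\|A_j\|\le\varepsilon\sqrt{n_j}$. The entries of $A_j$ are standard normal. By Gaussian and chi-square tail bounds, the block fails to be good with probability at most $Ke^{-cn_j}$.

On a good block, $\operatorname{Tr}(O_j^\top\Pi_jO_j)\le2\varepsilon^2$. By (10), the negative eigenvalues of $\Delta_j$ have total absolute value at most $2\varepsilon^2$. Also,
$$\|A_jB_j\|\le\varepsilon y_j,\qquad |\operatorname{Tr}(A_jB_j)|\le\varepsilon y_j,\qquad (1-\varepsilon)y_j^2\le\|U_jB_j\|^2\le(1+\varepsilon)y_j^2.$$
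There are two cases.

- Suppose $y_j^2\le\varepsilon$. Then $\|\Delta_j\|^2\le(2\varepsilon y_j+(1+\varepsilon)y_j^2)^2\le2\varepsilon y_j^2$. Using $\log(1+u)\ge u-u^2$ for $u\ge-1/2$,
$$\log\det(I+\Delta_j)\ge-2\operatorname{Tr}(A_jB_j)+(1-3\varepsilon)y_j^2.$$
- Suppose $y_j^2>\varepsilon$. Then $\operatorname{Tr}\Delta_j\ge(1-\varepsilon-2\sqrt\varepsilon)y_j^2\ge3\varepsilon/4$. Treating the positive and negative eigenvalues separately,
$$\log\det(I+\Delta_j)\ge\log(1+3\varepsilon/4)-4\varepsilon^2\ge\varepsilon/2.$$

Whether or not the block is good, define
$$Y_j=\begin{cases}-2\operatorname{Tr}(A_jB_j)+(1-3\varepsilon)y_j^2,&y_j^2\le\varepsilon,\\ \varepsilon/2,&y_j^2>\varepsilon.\end{cases}$$
Then $|Y_j|\le1+\|A_j\|$.

**Step 3: blocks that are not good.** By (10), we always have $\log\det(I+\Delta_j)\ge-W_j$, where
$$e^{-W_j}=\det(I-O_j^\top\Pi_jO_j)=\frac{\det\bigl(U_j^\top(I-O_jO_j^\top)U_j\bigr)}{\det(U_j^\top U_j)}.$$
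The second equality compares the two Schur complements of the Gram matrix of $[O_j\ U_j]$. Each determinant in the ratio is distributed as a product of $q$ chi-square variables. Once $N\ge2(k+q)$, their degrees of freedom lie in $[n_j/2,n_j]$. Dividing each factor by $n_j$ shows that $\mathbb EW_j^2\le K$. In particular, $W_j$ is almost surely finite, so $V^+$ is admissible.

Let $X_j=Y_j$ on a good block and $X_j=-W_j$ otherwise. Set $X=\sum_{j\in\mathcal K}n_jX_j$. Then $X\le\Psi(V^+)-\Psi(V)$ and $\mathbb EX^2\le Kd^2$. By Cauchy–Schwarz and $n_j\ge Nj$, for large $N$,
$$\sum_{j\in\mathcal K}n_j\,\mathbb E|X_j-Y_j|\le K\sum_{j\in\mathcal K}n_je^{-cn_j/2}\le\varepsilon.\tag{11}$$

**Step 4: summing the blocks.** Condition on $(Z,\xi)$. This fixes $\Gamma$, every $B_j$, and the set $S=\{j\in\mathcal K:y_j^2\le\varepsilon\}$. Orthonormality gives $\mathbb E[U\mid Z,\xi]=HVZ^\top+e\xi^\top$. Therefore
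$$\mathbb E[U_j\mid Z,\xi]=\ell_jV_jZ^\top+E_j,\qquad E_j=(H_j-\ell_jI)V_jZ^\top+e_j\xi^\top.$$
Since $0\le1-\ell_j/\lambda_i\le\varepsilon$ on $\mathcal I_j$, we have $\sum_j\|E_j\|^2\le2\varepsilon^2\|Z\|^2+2\|\xi\|^2$. Moreover,
$$\mathbb E[\operatorname{Tr}(A_jB_j)\mid Z,\xi]=\frac{\ell_j}{\tau}\langle Z,\Gamma\rangle+\operatorname{Tr}(O_j^\top E_jB_j),$$
$$2n_j|\operatorname{Tr}(O_j^\top E_jB_j)|\le\varepsilon n_j^2\|B_j\|^2+\|E_j\|^2/\varepsilon.$$

The next inequality removes the spectrum. We have $\pi_S\Gamma=\sum_{j\in S}(n_jB_j)(\ell_jR_j)$ and $\sum_j\ell_j^2R_j^\top R_j\preceq V^\top H^2V=I_k$. The matrix obtained by stacking the $\ell_jR_j$ thus has operator norm at most one, and
$$\pi_S^2\|\Gamma\|^2\le\sum_{j\in S}n_j^2\|B_j\|^2.$$
Put $b=1-4\varepsilon$. Combining these estimates and completing the square,
$$\mathbb E\Bigl[\sum_{j\in\mathcal K}n_jY_j\Bigm|Z,\xi\Bigr]\ge b\Bigl\|\pi_S\Gamma-\frac Zb\Bigr\|^2+\frac{\varepsilon N}2\mathbf 1\{S\ne\mathcal K\}-\Bigl(\frac1b+2\varepsilon\Bigr)\|Z\|^2-\frac{2\|\xi\|^2}\varepsilon.\tag{12}$$

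Take $N\ge2M/\varepsilon$. If $S\ne\mathcal K$, the first two terms on the right sum to at least $M$. If $S=\mathcal K$, use $0\le1/(b\pi_{\mathcal K})-1\le7\varepsilon$ and $\|u+v\|^2\ge(1-\varepsilon)\|u\|^2-\|v\|^2/\varepsilon$. The first term is then at least
$$(1-9\varepsilon)\|Z-\Gamma\|^2-49\varepsilon\|Z\|^2.$$
Since $1/b\le1+5\varepsilon$, in both cases the right side of (12) is at least
$$(1-9\varepsilon)\min\{\|Z-\Gamma\|^2,M\}-(1+56\varepsilon)\|Z\|^2-2\|\xi\|^2/\varepsilon.$$
Now use $\mathbb E\|Z\|^2=kq$, $\mathbb E\|\xi\|^2=q\|e\|^2$ and (11). This proves (4). ∎

**Iterating the lemma.** Multiplying $V$ and $V^+$ on the right by the same invertible matrix leaves $\Psi(V^+)-\Psi(V)$ unchanged. We may therefore renormalize the frame before every step. Suppose the lemma applies at each step, conditionally on the past, and the right side of (4) is at least $b_t$. The martingale strong law then gives, for the unnormalized frame at time $T$,
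$$\Psi(V_T)\ge\sum_{t<T}b_t-o(T)\qquad\text{almost surely.}\tag{13}$$
In each application, we choose $\varepsilon,k,M,N$ and $r_0$ in that order. We also use the truncation bound
$$\mathbb E\min\{Y,M\}\ge\mathbb EY-\mathbb EY^2/M\qquad(Y\ge0).\tag{14}$$

### B.4 Amplitude concentration: Lemma 3.3

Fix $\delta_1>0$. Apply Lemma 3.1 with $k=1$, $e=0$ and normalized frame $x_t/\sigma_t$. Almost every $x_0$ is admissible, and admissibility persists, so $x_t\ne0$. Here $Z-\Gamma=f(\sigma_tZ)/\sigma_t$ has norm at most $K\|Z\|$. By (14), small $\varepsilon$ and large $M$ allow the choice $b_t=q(G(\sigma_t)-1-\delta_1)$.

Because $\psi$ is bounded, $\|x_T\|=O(T)$ almost surely. Hence $\Psi(x_T)\le O(\log T)$, and (13) gives
$$\limsup_T\operatorname{avg}_T(G(\sigma_t)-1)\le\delta_1.\tag{15}$$

Next let $D_t=L(x_{t+1})-L(x_t)$. Expanding the quadratic,
$$2\tau D_t=\|f(z_t)\|^2-\|z_t\|^2+\psi(z_t)^\top\bigl(U_t^\top HU_t/\tau-I_q\bigr)\psi(z_t).$$
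Since $\mathbb E\|U^\top HU/\tau-I_q\|^2\le(q^2+q)/r$,
$$\bigl|2\tau\,\mathbb E_tD_t-q\sigma_t^2(G(\sigma_t)-1)\bigr|\le Kr^{-1/2}.\tag{16}$$

We check that the strong law applies to $D_t-\mathbb E_tD_t$. For this check only, constants may depend on $H$. Assumption 2.1 gives $\mathbb E_tD_t\le K-c\sigma_t$ and $\mathbb E_tD_t^2\le K(1+\sigma_t^2)$. Also $c\sigma_t^2\le L(x_t)\le K\sigma_t^2$. Therefore
$$\mathbb E_t[L(x_{t+1})^2-L(x_t)^2]\le K(1+\sigma_t^2)-c\sigma_t^3\le K'-\sigma_t^2.$$
Summing gives $\sum_{t<T}\mathbb E\sigma_t^2=O(T)$. Summation by parts then gives $\sum_t\mathbb ED_t^2/t^2<\infty$, as required.

Since $L\ge0$, we have $\liminf_T\operatorname{avg}_TD_t\ge0$. With (16), and with $K$ again independent of $H$,
$$\liminf_T\operatorname{avg}_T\sigma_t^2(G(\sigma_t)-1)\ge-Kr^{-1/2}.$$
Combining this with (15),
$$\limsup_T\operatorname{avg}_T(\sigma_\star^2-\sigma_t^2)(G(\sigma_t)-1)\le\sigma_\star^2\delta_1+Kr^{-1/2}.$$
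By Assumption 2.1 and continuity, the summand is nonnegative. It is at least $c_\omega(1+\sigma_t)$ when $|\sigma_t-\sigma_\star|>\omega$, for some $c_\omega>0$ depending only on $\psi$ and $\omega$. Take $\delta_1$ small and then $r$ large. ∎

### B.5 The Lyapunov exponent: Theorems 3.2 and 4.1

Appendix B.2 proved $\chi_\star>1$. Fix $\delta_1=\delta(\chi_\star-1)/2$. Choose any admissible $V_0\in\mathbb R^{d\times k}$ and set $V_t=J_tV_0$.

At step $t$, normalize the frame. Let $e$ be the normalized component of $Hx_t$ orthogonal to the columns of $HV_t$, or zero if that component vanishes. Given the past, $z_t$ is a function of $(Z,\xi)$. By (3), Lemma 3.1 applies with $\Gamma=D\psi(z_t)Z$, so that $Z-\Gamma=Df(z_t)Z$. Now
$$\|Df(z_t)Z\|^2=k\|Df(z_t)\|^2+\bigl\langle Df(z_t)^\top Df(z_t),\,ZZ^\top-kI_q\bigr\rangle.$$
The derivative $Df$ is bounded, and $\mathbb E\|ZZ^\top-kI_q\|\le K\sqrt k$. Whatever the dependence between $z_t$ and $Z$, it follows that
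$$\mathbb E_t\|Z-\Gamma\|^2\ge kq\chi(\sigma_t)-K\sqrt k.$$
Since $\|Z-\Gamma\|\le K\|Z\|$, inequality (14) lets us choose $M$ so that truncation costs at most one. The right side of (4) is then at least
$$kq(\chi(\sigma_t)-1)-K\varepsilon k-K\sqrt k-1-2q/\varepsilon.$$
Choosing $\varepsilon$ small and then $k$ large, we may take $b_t=kq(\chi(\sigma_t)-1-\delta_1)$.

The function $\chi$ is continuous and nonnegative. For large $r$, Lemma 3.3 therefore gives $\liminf_T\operatorname{avg}_T\chi(\sigma_t)\ge\chi_\star-\delta_1$. On the other hand, $\sum_jn_j\le d$ implies
$$\Psi(V_T)\le2kd\log^+\|J_T\|_{\rm op}+O(1).$$
By (13),
$$\liminf_T\frac1T\log^+\|J_T\|_{\rm op}\ge\frac{q(\chi_\star-1-2\delta_1)}{2d}.$$
The right side is positive, so $\log^+$ may be replaced by $\log$. This proves (5). Since (6) is strict, a sufficiently small $\delta$ in (5) gives (7). ∎

### B.6 Common seeds: Theorem 3.4

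Take $k=2$, $e=0$ and $V_t=[x_t\ \ x_t']$. Almost every initial pair is admissible, and admissibility implies $|c_t|<1$. Drop the time index, and write $c$ for the cosine and $\sigma,\sigma'$ for the two gradient norms. The normalized frame has columns
$$\frac x\sigma,\qquad \frac{x'-(c\sigma'/\sigma)x}{\sigma'\sqrt{1-c^2}}.$$
If $Z_1,Z_2$ are the columns of $Z$, the two runs measure $z=\sigma Z_1$ and $z'=\sigma'(cZ_1+\sqrt{1-c^2}\,Z_2)$. The columns of $Z-\Gamma$ are
$$F_1=\frac{f(z)}\sigma,\qquad F_2=\frac{f(z')-(c\sigma'/\sigma)f(z)}{\sigma'\sqrt{1-c^2}}.$$
Write $F_2=\bar F+F_0$ with $\bar F=\mathbb E[F_2\mid Z_1]$. Since $f$ is Lipschitz, $\|F_0\|\le K(1+\|Z_2\|)$, uniformly in $\sigma,\sigma',c$.

**Variance of the second column.** Expand $f(\sigma'\zeta)/\sigma'$ in Hermite polynomials. Let $q\nu_m(\sigma')$ be the squared $L^2$ norm of its part of degree $m$. Only odd $m$ occur, and $\sum_m\nu_m=G$. Conditioning on $Z_1$ multiplies the part of degree $m$ by $c^m$. Thus
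$$\mathbb E\|F_0\|^2=q\sum_m\nu_m(\sigma')\frac{1-c^{2m}}{1-c^2}\ge q\bigl(G(\sigma')+c^2\nu(\sigma')\bigr),\qquad \nu:=G-\nu_1.$$
The function $\nu$ is bounded and continuous. It is positive because $f$ is not linear.

**Truncation.** Condition on $Z_1$. If $\|\bar F\|\le\sqrt M/2$, truncating $\|F_2\|^2$ at $M$ costs at most
$$4\,\mathbb E\bigl[\|F_0\|^2\mathbf 1\{\|F_0\|>\sqrt M/2\}\bigm|Z_1\bigr],$$
which tends to zero uniformly as $M\to\infty$. The untruncated second moment is at least $\mathbb E[\|F_0\|^2\mid Z_1]$.

If $\|\bar F\|>\sqrt M/2$, then for large $M$ we have $\|F_2\|\ge\sqrt M/4$ with conditional probability at least one half. The truncated expectation is at least $M/32$, which exceeds $\mathbb E[\|F_0\|^2\mid Z_1]$ for large $M$. Together, the two cases give
$$\mathbb E\min\{\|F_2\|^2,M\}\ge\mathbb E\|F_0\|^2-o_M(1),$$
uniformly in the state. The column $F_1$ is handled by (14).

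**Conclusion.** Apply Lemma 3.1 at truncation level $2M$, using $\min\{u+v,2M\}\ge\min\{u,M\}+\min\{v,M\}$. For any $\delta_1>0$, small $\varepsilon$ and large $M$ allow
$$b_t=q\bigl(G(\sigma_t)+G(\sigma_t')-2+c_t^2\nu(\sigma_t')-\delta_1\bigr).$$
Both runs grow at most linearly, so $\Psi(V_T)\le O(\log T)$. Hence (13) gives $\limsup_T\operatorname{avg}_Tb_t\le0$. Apply Lemma 3.3 to both runs, using the boundedness and continuity of $G$ and $\nu$. For large $r$,
$$\nu(\sigma_\star)\limsup_T\operatorname{avg}_Tc_t^2\le2\delta_1.$$
Take $\delta_1=\delta\nu(\sigma_\star)/2$. ∎

### B.7 Sharpness: Proposition 4.2 and Theorem 4.3

*Proof of Proposition 4.2.* Here $\tau=r=d$ and $\sigma=\|x\|$. For a tangent vector $v$, put $o=\langle x,v\rangle$, $w=U^\top v$ and $P=U^\top U/d-I_q$. Then $\mathbb E\|P\|^4\le K/d^2$. With $f$, $\psi$ and their derivatives evaluated at $z=U^\top x$,
$$\|v^+\|^2=\|v\|^2+\tfrac1d\bigl(\|Df\,w\|^2-\|w\|^2+\langle D\psi\,w,P\,D\psi\,w\rangle\bigr),$$
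$$o^+=o+\tfrac1d\bigl(\langle f,Df\,w\rangle-\langle z,w\rangle+\langle\psi,P\,D\psi\,w\rangle\bigr).$$
In particular, at every state,
$$\mathbb E\|v^+\|^2\le(1+K/d)\|v\|^2,\qquad \mathbb E(o^+-o)^2\le K(1+\sigma)^2\|v\|^2/d^2.\tag{17}$$

Decompose $w=(o/\sigma^2)z+(\|v\|^2-o^2/\sigma^2)^{1/2}\zeta$, with $\zeta$ independent of $z$. For $\sigma\ge\sigma_\star/2$, there is $K_1=K_1(\psi)>0$ such that
$$\mathbb E\|Df\,w\|^2\le q\chi(\sigma)\|v\|^2+K_1o^2.$$
Differentiating $\mathbb E\|f(\sigma\zeta)\|^2=q\sigma^2G(\sigma)$ also gives
$$\mathbb E[\langle f,Df\,w\rangle-\langle z,w\rangle]=qo\,\bigl(G(\sigma)-1+\tfrac12\sigma G'(\sigma)\bigr).$$
At $\sigma_\star$, the last bracket equals $-s\le0$.

Define
$$Q=\|v\|^2+\frac{K_1}{q(\chi_\star-1)}\,o^2.$$
Given $\delta_1>0$, choose $\omega$ small and then $d$ large. For $|\sigma-\sigma_\star|\le\omega$, the terms containing $P$ and the term $(o^+-o)^2$ contribute $O(d^{-3/2})Q$ to $\mathbb EQ^+$. The two preceding expectations then give
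$$\mathbb EQ^+\le\Bigl(1+\frac{q(\chi_\star-1+\delta_1)}d\Bigr)Q.$$
For every $\sigma$, (17) gives $\mathbb EQ^+\le(1+K(1+\sigma)/d)^2Q$. It follows that $Q_T\exp(-\sum_{t<T}a_t)$ is a nonnegative supermartingale, where
$$a_t=\frac{q(\chi_\star-1+\delta_1)}d+\frac{2K}d(1+\sigma_t)\mathbf 1\{|\sigma_t-\sigma_\star|>\omega\}.$$
It is therefore almost surely bounded. By Lemma 3.3, for large $d$,
$$\limsup_T\frac1T\log\|J_Tv_0\|\le\frac{q(\chi_\star-1+2\delta_1)}{2d}.$$
Apply this to each vector of a basis, and take $\delta_1=\delta(\chi_\star-1)/2$. ∎

*Proof of Theorem 4.3.* Let $f_\infty(z)=-aze^{-\beta\|z\|^2}$, with $a$ and $\beta$ as in (8). A Gaussian integral gives
$$G_\infty(\sigma)=\Bigl(\frac{1+4\beta}{1+4\beta\sigma^2}\Bigr)^{(q+2)/2}.$$
This function is strictly decreasing, with $G_\infty(1)=1$ and $-G_\infty'(1)/2=s_0$. The derivation of (9) uses only oddness, the Lipschitz property and these two values. For $f_\infty$, the function $g(z)=-az$ is linear, so equality holds:
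$$\chi_\infty(1)-1=\frac{s_0^2}{q+2-2s_0}.$$

The maps $f_R(z)=z-\psi_R(z)$ are uniformly Lipschitz and agree with $f_\infty$ on the ball of radius $R$. By dominated convergence, $G_R$, $G_R'$ and $\chi_R$ converge to their counterparts for $f_\infty$, locally uniformly on $(0,\infty)$. Each $\psi_R$ is balanced by Lemma 2.2, so its balance amplitude tends to one. Its restoring force then tends to $s_0$, and its value of $\chi_\star-1$ tends to $s_0^2/(q+2-2s_0)$. Fix $R$ large and apply Proposition 4.2. ∎
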